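# Iterated-Logarithm Confidence Bands for Off-Policy Distributions from Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Assessing the risk of a new policy requires its whole reward distribution, which often has to be estimated from importance-weighted data logged by an adaptive system. For independent unweighted data, confidence bands valid at all times shrink at the rate $\sqrt{\log\log t/t}$. For adaptive data with unbounded weights of average conditional second moment $V_t$, the known rate is $\sqrt{V_t\log t/t}$. We close this gap with a band that is valid at all times and all thresholds and has width $O(\sqrt{V_t\log\log t/t})$. It needs no bound on the weights, no knowledge of their moments and no smoothness, and it extends to any fixed dimension. The rate is optimal. The band uses the order in which the observations arrived, and we prove that this is necessary. Every estimator that ignores the order, including ordinary, clipped and self-normalized importance sampling, has worst-case error $\Omega(\sqrt{\log t/t})$, even when all conditional second moments are at most $3/2$.

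## 1 Introduction

Bandit algorithms, adaptive trials and audit systems decide what to observe on the basis of what they have already seen. Their logs are later reweighted to evaluate other policies. Quantiles and tail risks of a policy are functionals of its cumulative distribution function (CDF). A confidence band for the CDF that holds at all times covers all of them, whenever the analyst stops.

For independent unweighted samples, such bands have width of order $\sqrt{\log\log t/t}$ (Howard and Ramdas, 2022), as in the law of the iterated logarithm (LIL). Waudby-Smith et al. (2024) allow adaptive logging and unbounded weights, at the slower rate $\sqrt{\log t/t}$. The extra factor comes from a union bound over polynomially many thresholds. To our knowledge, it has remained open whether that factor can be removed.

> **Goal:** Determine how narrow an anytime-valid CDF band can be when the data are collected adaptively and the weights are controlled only through their second moments.

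We start from an idea that Vishwakarma, Lin and Vinayak (2024) used for out-of-distribution detection. Inverse-probability weighting makes the error at each threshold a martingale, however the audit rule reacts to the past. A grid of $m$ thresholds therefore adds only $\log m$ to the $\log\log t$ term of a confidence bound.

A grid with about $\log t$ points is thus free at the LIL scale. The martingale argument also allows the grid to be chosen from earlier data. We show how to choose it so that the gaps between its points can be filled in at no further cost.

**Our Contributions:**

1. **A band with LIL width.** We give an explicit band of width $O\big(\sqrt{V_t(\log\log t+\log(1/\delta))/t}\big)$ at confidence level $1-\delta$. It also adapts to weights of infinite variance and covers multivariate CDFs.
2. **Optimality.** No anytime-valid band has a better order in $t$ and $V_t$.
3. **The order of the data is needed.** No estimator that treats the weighted observations as an unordered collection can beat $\sqrt{\log t/t}$. Hence no sharper analysis of the usual estimators could have closed the gap.

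## 2 Confidence Bands from Adaptively Weighted Data

### 2.1 Problem Setting

**Data stream.** We observe pairs $(W_s,X_s)\in[0,\infty)\times\mathbb R^d$, adapted to a filtration $(\mathcal F_s)$. Our only assumption is that some unknown probability measure $P$ satisfies

$$\mathbb E\big[W_s\mathbf 1\{X_s\in A\}\mid\mathcal F_{s-1}\big]=P(A)\qquad\text{for all }s\text{ and all Borel }A.\tag{1}$$

**Examples.** In a stochastic contextual bandit, let $X_s$ be the reward. Let $W_s$ be the probability of the chosen action under a fixed target policy, divided by its probability under the current logging policy. Then (1) holds with $P$ the target's reward distribution, provided the logging policy can play every action the target can. In an audit of an i.i.d. stream, $W_s$ is the audit indicator divided by the audit probability.

**Size of the weights.** Put $\kappa(x)=x^2/(1+x)$ and define

$$V_t=\frac1t\sum_{s\le t}\mathbb E[W_s^2\mid\mathcal F_{s-1}],\qquad K_t(\lambda)=\sum_{s\le t}\mathbb E[\kappa(\lambda W_s)\mid\mathcal F_{s-1}].$$

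Both are random and unknown to the analyst, and $V_t$ may be infinite.

**Bands.** A *box* is a product of $d$ intervals, which may be open, closed, half-open, unbounded or empty. We seek bounds $L_t(I)\le P(I)\le U_t(I)$ for all boxes $I$ and all times $t$. Lower orthants give the CDF. A *frame* is a set difference of two boxes.

### 2.2 Adaptive Band Construction

**Smoothed estimates.** For a block $J$ of $n$ consecutive rounds and $\lambda>0$, define the measures

$$S_J(\lambda,A)=\sum_{s\in J}\log(1+\lambda W_s)\mathbf 1\{X_s\in A\},$$

$$K_J(\lambda,A)=\sum_{s\in J}\mathbb E\big[\kappa(\lambda W_s)\mathbf 1\{X_s\in A\}\mid\mathcal F_{s-1}\big].$$

The first is observable. The second is a truncated variance measure and is not. The next lemma is a standard property of logarithmic smoothing (Catoni, 2012; Sakhi et al., 2024). All proofs are in Appendix A.2.

**Lemma 1.** *Let $u>0$, and let $A$ be determined before $J$ begins. Each of the two inequalities*

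$$n\lambda P(A)-K_J(\lambda,A)-u\ \le\ S_J(\lambda,A)\ \le\ n\lambda P(A)+u$$

*holds with probability at least $1-e^{-u}$.*

**Grids.** Let $\nu$ be a finite measure on $\mathbb R^d$ with total mass $|\nu|$. On each axis, mark the marginal quantiles of $\nu$ of orders $1/m,\dots,(m-1)/m$, or nothing if $\nu=0$. Partition the axis into the marked points and the open gaps that remain. The product of these partitions is the *$m$-grid of $\nu$*.

For a box $I$, let $I^-$ be the union of the cells contained in $I$, and $I^+$ the union of the cells meeting $I$. A *grid box* is a box that is a union of cells.

**Lemma 2.** *There are at most $(2m)^{2d}$ grid boxes. For every box $I$, both $I^-$ and $I^+$ are grid boxes, and $\nu(I^+\setminus I^-)\le 2d|\nu|/m$.*

**Three blocks.** We split the data into three consecutive blocks. The second block selects a small grid, placing grid points where it saw large weights. The third block estimates the mass of the grid boxes. What remains of a box is a thin frame, which is divided between the first two blocks in the most favorable way.

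**Algorithm 1: Three-block band at time $t\ge3$**

1. Let $n=2^{q-1}$ be the largest power of two with $3n\le t$. Set $m=8dq$ and $\ell=11d\log(16dq)+\log(1/\delta)$. For $i=1,2,3$, let $J_i=\{(i-1)n+1,\dots,in\}$.
2. For each $\lambda\in\{1,1/2,\dots,1/n\}$:
   - Form the estimates
   $$\hat P_1=\frac{S_{J_1}(q\lambda,\cdot)}{nq\lambda},\qquad \hat P_2=\frac{S_{J_2}(q\lambda,\cdot)}{nq\lambda},\qquad \hat P_3=\frac{S_{J_3}(\lambda,\cdot)}{n\lambda},$$
   and the margin $\psi=\ell/(n\lambda)$.
   - Let $\nu$ put mass $\min\{1,q\lambda^2W_s^2\}$ at $X_s$ for each $s\in J_2$. Take $I^\pm$ in the $m$-grid of $\nu$.
   - For a frame $D$, set
   $$\hat Q(D)=\max_{A\text{ a frame}}\big\{\hat P_1(D\setminus A)+\hat P_2(D\cap A)\big\}.$$
   - For a box $I$, set
   $$L^\lambda(I)=\hat P_3(I^-)+\hat Q(I\setminus I^-)-3\psi,$$
   $$U^\lambda(I)=1-\hat P_3(\mathbb R^d\setminus I^+)-\hat Q(I^+\setminus I)+3\psi.$$
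3. Output $L_t=\max_\lambda L^\lambda$ and $U_t=\min_\lambda U^\lambda$, clipped to $[0,1]$.

## 3 Theoretical Guarantees

Write $\ell_t=11d\log(16d\log_2t)+\log(1/\delta)$.

**Theorem 1.** *Assume (1) and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies the following for all $t\ge3$ and all boxes $I$.*

1. ***Coverage.*** $L_t(I)\le P(I)\le U_t(I)$.
2. ***Width without moment assumptions.***
$$U_t(I)-L_t(I)\le\inf_{0<\lambda\le1}\frac{48K_t(\lambda)+216\,\ell_t}{t\lambda}.$$
3. ***Iterated-logarithm rate.***
$$U_t(I)-L_t(I)\le264\sqrt{V_t\ell_t/t}.$$
*More generally, for $\beta\in(0,1]$ and $M_t=\frac1t\sum_{s\le t}\mathbb E[W_s^{1+\beta}\mid\mathcal F_{s-1}]$, the width is at most $264\,M_t^{1/(1+\beta)}(\ell_t/t)^{\beta/(1+\beta)}$.*

**Coverage.** Validity uses only the upper inequality of Lemma 1, which contains no variance term. We bound $P(I)$ from above by bounding its complement from below. This is why the algorithm needs no information about the weights.

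**Width.** The first two blocks must be accurate on all frames at once, which costs a factor $q\approx\log t$. This is affordable on a set that carries only a $1/q$ share of the variance.

The frames left by the grid carry such a share of the *observed* variance in block 2. Under adaptive logging, their *conditional* variance may still be large. The main step, Lemma 4, shows that each of them splits into one part of small conditional variance in block 1 and another of small conditional variance in block 2. The split is unobservable, but the maximum defining $\hat Q$ does at least as well.

**Rate.** For fixed $d$ and $\delta$, bounded $V_t$ gives the same order as independent unweighted data. If exploration decays so that $V_t=O(t^a)$ with $a<1$, the width is $O(\sqrt{t^{a-1}\log\log t})$, without knowledge of $a$.

## 4 Lower Bounds

The first bound follows the classical argument of Farrell (1964). We include it to track the dependence on the weights.

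**Theorem 2.** *Let $d=1$, $V\ge1$, $\delta\le1/10$ and $t_0\ge3$. No band has the following property for every i.i.d. stream satisfying (1) with $\mathbb EW_1^2=V$: with probability at least $1-\delta$, it covers the CDF at all times and has width at most $\frac1{10}\sqrt{V\log\log t/t}$ for all $t\ge t_0$.*

Call a possibly randomized estimator *order-blind* if it depends on the data only through the multiset $\{(W_s,X_s):s\le t\}$. Ordinary, clipped and self-normalized importance sampling are all order-blind.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all large $t$. For every order-blind estimator $\tilde F$, there is a stream satisfying (1), with $d=1$ and $\mathbb E[W_s^2\mid\mathcal F_{s-1}]\le3/2$ for all $s$, whose target CDF $F$ satisfies*

$$\mathbb P\Big(\sup_x|\tilde F(x)-F(x)|\ge c\sqrt{\log t/t}\Big)\ge\frac13 .$$

Consequently, a valid band that always contains an order-blind estimator has width at least $c\sqrt{\log t/t}$ with probability at least $1/3-\delta$ on some such stream. On that same stream, Algorithm 1 has width $O(\sqrt{\log\log t/t})$.

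## 5 Related Works

**Off-policy distribution estimation.** Chandak et al. (2021) and Huang et al. (2021) give bands at a fixed sample size for non-adaptive logging. The closest work is Waudby-Smith et al. (2024), whose rate Theorem 1 improves. Mineiro and Howard (2023) and Hultberg, Zachariah and Ribeiro (2026) give anytime-valid bands, including weighted versions, for a running average of conditional distributions. Their margins contain a term for locating the threshold within a family of cells. Their target may drift, whereas our construction uses the fact that every block estimates the same $P$.

**Time-uniform bounds.** Howard and Ramdas (2022) obtain the LIL rate for i.i.d. data. Musta and Patilea (2026) study anytime-valid inference for censored survival data. Vishwakarma et al. (2024) handle adaptive auditing on a fixed finite grid, with weights bounded by the inverse audit probability. We keep their combination of martingales and a small grid. The new steps are learning the grid from the weights and covering the sets between its points.

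**Uniform laws for dependent data.** Martingale bracketing inequalities give root-$t$ rates for importance sampling in terms of an almost-sure bound on the weights (Bibaut et al., 2021). Theorem 3 shows that a second moment cannot replace that bound for this estimator. Binary search is the standard way to defeat uniform laws for thresholds (Rakhlin, Sridharan and Tewari, 2015; Ben-Eliezer and Yogev, 2020), and our lower bound borrows it. We run the search with the target distribution held fixed, and arrange that the evidence of it is lost once the order is discarded.

## 6 Conclusion

Adaptive logging with unbounded weights does not change the optimal rate of an anytime-valid CDF band, but attaining that rate requires the order of the observations. Our results concern rates, and we report no experiments. The constants are large, so in practice the band should be intersected with an existing one, splitting $\delta$ between them. We have not determined the best dependence on $d$, or whether the $\log\log t$ term can be dropped at a single fixed time.

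## A Appendix

### A.1 Glossary

| Symbol | Definition |
|---|---|
| $n=2^{q-1}$ | length of each block |
| $m=8dq$ | resolution of the small grids |
| $\psi=\ell/(n\lambda)$ | margin of each block estimate |
| $\mathbb E_s$ | expectation given $\mathcal F_{s-1}$ |
| $\mu_i=K_{J_i}(\lambda,\cdot)$ | truncated variance measure of block $i$ |
| $\omega(x)=\min\{1,qx^2\}$ | mass that $\nu$ gives a point with $\lambda W_s=x$ |
| $\bar\nu(A)=\sum_{s\in J_2}\mathbb E_s[\omega(\lambda W_s)\mathbf 1\{X_s\in A\}]$ | compensator of $\nu$ |
| observed grid | $m$-grid of $\nu$, determined after block 2 |
| hidden grid | $m$-grid of $\mu_1$, determined after block 1 |

### A.2 Proofs

**Proof outline.** After proving Lemmas 1 and 2, we collect all deviation inequalities in Lemma 3. Lemma 4 splits a thin frame between the first two blocks. Theorem 1 follows by adding the errors. The lower bounds come last.

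**Proof of Lemma 1.** Let $Y_s=\log(1+\lambda W_s)\mathbf 1\{X_s\in A\}$. By (1) and the identity $1/(1+x)=1-x+\kappa(x)$,

$$\mathbb E_se^{Y_s}=1+\lambda P(A),\qquad \mathbb E_se^{-Y_s}=1-\lambda P(A)+\mathbb E_s[\kappa(\lambda W_s)\mathbf 1\{X_s\in A\}].$$

Use $1+x\le e^x$ and condition successively. Both $\exp\{S_J-n\lambda P(A)\}$ and $\exp\{n\lambda P(A)-K_J-S_J\}$ then have expectation at most one. Markov's inequality finishes the proof. ∎

**Proof of Lemma 2.** Each axis has at most $2m-1$ pieces. A nonempty grid box is specified by a first and a last piece on each axis, which gives the count.

For a nonempty box $I=\prod_kI_k$ we have $I^\pm=\prod_kI_k^\pm$, so $I^\pm$ are grid boxes. The interval $I_k$ partially covers at most two pieces, and neither can be a single point. Each open gap has marginal mass at most $|\nu|/m$. Thus $I^+\setminus I^-$ lies in at most $2d$ slabs, each of mass at most $|\nu|/m$. The empty box is trivial. ∎

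**Lemma 3.** *With probability at least $1-\delta$, the following hold for every $q\ge1$ and every $\lambda$ used with it.*

*(a) Let $D,A$ be any frames, and put $E_1=D\setminus A$ and $E_2=D\cap A$. For $i=1,2$,*
$$P(E_i)-\frac{K_{J_i}(q\lambda,E_i)}{nq\lambda}-\psi\le\hat P_i(E_i)\le P(E_i)+\psi .$$

*(b) If $E$ is a box of the observed grid or the complement of one, then*
$$P(E)-\frac{|\mu_3|}{n\lambda}-\psi\le\hat P_3(E)\le P(E)+\psi .$$

*(c) If $A$ is a difference of two boxes of the hidden grid, then $\bar\nu(A)\le2\nu(A)+2\ell$.*

*(d) $|\nu|\le2|\bar\nu|+\ell$.*

*Proof.* Fix $q$ and $\lambda$, and put

$$\varepsilon_q=(16dq)^{8d}e^{1-\ell}=e\delta(16dq)^{-3d}\le\frac{\delta}{16q^3}.$$

The lemma lists eight families of inequalities. We show that each fails with probability at most $\varepsilon_q$.

(a) Use the $8dn$-grid of $P$, which is deterministic. The set $E_i$ is a Boolean expression in four boxes, each appearing once. Replace each box by its inner or outer grid box, as appropriate. This gives sets $\underline E\subset E_i\subset\overline E$ of the same form. By Lemma 2,

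$$P(\overline E\setminus\underline E)\le4\cdot\frac{2d}{8dn}=\frac1n .$$

There are at most $(16dn)^{8d}\le(16d)^{8dq}$ grid sets of that form. Apply Lemma 1 to them, with parameter $q\lambda$ and $u=q(\ell-1)$. For each block and direction, the failure probability is at most $\varepsilon_q^{\,q}\le\varepsilon_q$. Otherwise, since $\lambda\le1$,

$$S_{J_i}(q\lambda,E_i)\le nq\lambda P(\overline E)+q(\ell-1)\le nq\lambda P(E_i)+q\ell,$$

$$S_{J_i}(q\lambda,E_i)\ge nq\lambda P(\underline E)-K_{J_i}(q\lambda,\underline E)-q(\ell-1)\ge nq\lambda P(E_i)-K_{J_i}(q\lambda,E_i)-q\ell .$$

Divide by $nq\lambda$.

(b) There are at most $2(16dq)^{2d}$ such sets, all determined before block 3. Apply Lemma 1 with $u=\ell$.

(c), (d) On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So for adapted $\xi_s\in[0,1]$, both

$$\exp\Big\{\sum_{s\in J_2}\big(\tfrac12\mathbb E_s\xi_s-\xi_s\big)\Big\}\quad\text{and}\quad\exp\Big\{\sum_{s\in J_2}(\xi_s-2\mathbb E_s\xi_s)\Big\}$$

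have expectation at most one. For (c), apply Markov's inequality to the first with $\xi_s=\omega(\lambda W_s)\mathbf 1\{X_s\in A\}$. There are at most $(16dq)^{4d}$ sets $A$, all determined before block 2. For (d), use the second with $\xi_s=\omega(\lambda W_s)$.

There are $q$ values of $\lambda$ for each $q$. The total failure probability is at most $\sum_q8q\varepsilon_q\le\delta\pi^2/12<\delta$. ∎

**Lemma 4 (splitting a thin frame).** *On the event of Lemma 3, every frame $D$ with $\nu(D)\le|\nu|/(4q)$ satisfies*

$$\hat Q(D)\ge P(D)-\frac{|\mu_1|+4|\mu_2|+5\ell}{n\lambda}.$$

*Proof.* For $x\ge0$ we have

$$\kappa(qx)\le q^2\kappa(x),\qquad \omega(x)\le2q\kappa(x),\qquad \kappa(qx)/q\le\omega(x)+2\kappa(x).\tag{2}$$

The first is immediate. The second follows from $\min\{1,x^2\}\le2\kappa(x)$. For the third, $\kappa(qx)/q\le\min\{x,qx^2\}$, which is at most $\omega(x)$ if $x\le1$ and at most $2\kappa(x)$ if $x\ge1$.

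Write $D=B\setminus C$ for boxes $B,C$. Let $A=B^-\setminus C^+$, where the inner and outer boxes are taken in the *hidden* grid. Then $A$ is a frame contained in $D$.

*Block 1.* We have $D\setminus A\subset(B\setminus B^-)\cup(C^+\setminus C)$. Lemma 2 gives $\mu_1(D\setminus A)\le4d|\mu_1|/m=|\mu_1|/(2q)$. By (2),

$$K_{J_1}(q\lambda,D\setminus A)/q\le q\,\mu_1(D\setminus A)\le|\mu_1|.\tag{3}$$

*Block 2.* By (2), $|\bar\nu|\le2q|\mu_2|$. Lemma 3(d) then gives

$$\nu(A)\le\nu(D)\le\frac{4q|\mu_2|+\ell}{4q}\le|\mu_2|+\frac\ell4 .$$

Since $A$ comes from the hidden grid, Lemma 3(c) applies and gives $\bar\nu(A)\le2|\mu_2|+3\ell$. By (2) again,

$$K_{J_2}(q\lambda,A)/q\le\bar\nu(A)+2|\mu_2|\le4|\mu_2|+3\ell.\tag{4}$$

Finally, $\hat Q(D)\ge\hat P_1(D\setminus A)+\hat P_2(A)$. Insert (3) and (4) into the lower bounds of Lemma 3(a), and recall that $2\psi=2\ell/(n\lambda)$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 3.

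*Coverage.* Part (a) gives $\hat Q(D)\le P(D)+2\psi$ for every frame $D$. Together with part (b),

$$L^\lambda(I)\le P(I^-)+P(I\setminus I^-)=P(I),$$

$$1-U^\lambda(I)\le P(\mathbb R^d\setminus I^+)+P(I^+\setminus I)=1-P(I).$$

*Width without moment assumptions.* By Lemma 2, the frames $I\setminus I^-$ and $I^+\setminus I$ have $\nu$-mass at most $2d|\nu|/m=|\nu|/(4q)$. Lemmas 4 and 3(b) show that both $P(I)-L^\lambda(I)$ and $U^\lambda(I)-P(I)$ are at most

$$\frac{|\mu_1|+4|\mu_2|+|\mu_3|+9\ell}{n\lambda}\le\frac{4K_t(\lambda)+9\ell}{n\lambda}.$$

Since $n>t/6$ and $\ell\le\ell_t$, the width is at most $(48K_t(\lambda)+108\ell_t)/(t\lambda)$ for each $\lambda$ used by the algorithm.

For any other $\lambda\in[1/n,1]$, round down to a power of two. This does not increase $K_t(\lambda)/\lambda$, because $\kappa(x)/x$ is increasing, and it at most doubles $1/\lambda$. For $\lambda<1/n$, the claimed bound exceeds one.

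*Iterated-logarithm rate.* We may assume $M_t<\infty$. Since $\kappa(x)\le\min\{x,x^2\}\le x^{1+\beta}$, we have $K_t(\lambda)\le t\lambda^{1+\beta}M_t$. Take $\lambda=(\ell_t/(tM_t))^{1/(1+\beta)}$. If $\lambda\le1$, part 2 gives the claim. If $\lambda>1$, the claimed bound exceeds $M_t$, and $M_t\ge1$ by Jensen's inequality. ∎

**Proof of Theorem 2.** Under $\mathbb P_\epsilon$, each round independently reports $(0,0)$ with probability $1-1/V$. Otherwise it reports $(V,X)$ with $X\sim\mathrm{Bernoulli}(1/2+\epsilon)$. This satisfies (1) with $\mathbb EW_1^2=V$. The Kullback–Leibler (KL) divergence from $\mathbb P_0$ is at most $4\epsilon^2/V$ per round.

Suppose the band exists, and let $\tau$ be the first time its interval for $F(0)$ excludes $1/2$. Set

$$t_j=\lceil e^{j^2}\rceil,\qquad\epsilon_j=\tfrac15\sqrt{V\log\log t_j/t_j},\qquad E_j=\{t_{j-1}<\tau\le t_j\}.$$

For large $j$, coverage and the width bound give $\mathbb P_{\epsilon_j}(\tau\le t_j)\ge1-\delta$. Also $\mathbb P_0(\tau<\infty)\le\delta$ and $t_{j-1}\epsilon_j^2\to0$. Pinsker's inequality therefore gives $\mathbb P_{\epsilon_j}(\tau\le t_{j-1})\le\delta+o(1)$. Hence $\mathbb P_{\epsilon_j}(E_j)\ge1/2$ for large $j$.

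By data processing,

$$\tfrac12\log\frac1{\mathbb P_0(E_j)}-\log2\le\frac{4t_j\epsilon_j^2}V=0.16\log\log t_j .$$

Thus $\mathbb P_0(E_j)\ge\frac14(\log t_j)^{-0.32}$, which has order $j^{-0.64}$ and is not summable. This is impossible, because the events $E_j$ are disjoint. ∎

**Proof of Theorem 3.** We construct two logging rules whose unordered data have almost the same law. The true CDF, at a point selected by the rule, differs between them. Put

$$H=\lfloor\tfrac18\log_4t\rfloor,\qquad\theta=\frac1{24\sqrt{Ht}},\qquad\eta=2H\theta\,4^H=O(\sqrt H\,t^{-3/8}).$$

Take $t$ large enough that $H\ge1$ and $2H\eta\le1$.

*Step 1: the targets.* Build a binary tree of intervals with root $(0,1]$. Split each node $v$ into four equal quarters. Its children are the second quarter, labelled 1, and the fourth quarter, labelled 0.

For each node of depth less than $H$, let $h_v$ equal $4/|v|$ on its first quarter, $-4/|v|$ on its third quarter, and zero elsewhere. These functions have disjoint supports and satisfy $|h_v|\le4^H$. The integral $\int_0^xh_v$ equals 1 for $x$ in child 1. It equals 0 for $x$ in child 0 or outside $v$.

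For signs $\sigma=(\sigma_v)$, the target has density

$$p_\sigma=1+\theta\sum_v\sigma_vh_v\quad\text{on }(0,1],$$

and CDF $F_\sigma$.

*Step 2: the streams.* Split the $t$ rounds into consecutive phases $j=0,\dots,H-1$, whose lengths differ by at most one. Phase $j$ has a current node $v_j$, starting at the root. Define

$$g_j=1+2H\theta\sigma_{v_j}h_{v_j},\qquad f_j=2p_\sigma-g_j .$$

Both are probability densities within $\eta$ of 1. In each round of phase $j$, a fair coin chooses between two modes.

- A *plain* round reports $(1,X)$ with $X\sim f_j$.
- A *probe* round draws $Z\sim g_j$. If $Z\notin v_j$, it reports $(1,Z)$. If $Z\in v_j$, it reports $(1/|v_j|,Z)$ with probability $|v_j|$, and $(0,0)$ otherwise.

Since $(f_j+g_j)/2=p_\sigma$, condition (1) holds. Since $g_j$ gives $v_j$ mass $|v_j|$, the conditional second moment is $\frac12+\frac12(1-|v_j|+1)\le\frac32$. After time $t$, the stream continues with unweighted draws from $p_\sigma$.

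At the end of phase $j$, a bit $b_j$ selects the child $v_{j+1}$ by one of two rules.

- *Rule A* sets $b_j=\mathbf 1\{\sigma_{v_j}=1\}$.
- *Rule B* sets $b_j=\mathbf 1\{\sigma'_j=1\}$. Here $\sigma'_j$ is drawn from the posterior of $\sigma_{v_j}$, under a uniform prior, given the coins and probe reports of phase $j$.

From now on, let the signs be independent and uniform. Let $O$ consist of all mode coins, all probe reports, the path, and the signs off the path.

The variable $O$ has the same law under both rules. Indeed, earlier probes and bits depend on $\sigma$ only through visited nodes, so given them the remaining signs are still independent and uniform. In each phase, replacing the true sign by a posterior draw preserves its joint law with that phase's coins and probes. The claim follows by induction.

*Step 3: the unordered plain rounds reveal almost nothing more.* Given $(\sigma,O)$, the plain observations are independent, with density $f_j$ in phase $j$. The average of these densities is

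$$\bar f=\frac1H\sum_jf_j=1+2\theta\sum_{v\notin\{v_0,\dots,v_{H-1}\}}\sigma_vh_v,$$

which is a function of $O$. Put $e_j=f_j/\bar f-1$. Then $|e_j|\le2\eta$ and $\sum_je_j=0$.

Let $N_j$ count the plain rounds in phase $j$, and let $N=\min_jN_j$. Form $N$ groups, each with one plain observation from every phase. Permute each group uniformly at random, which leaves the multiset unchanged. A permuted group has density

$$\frac1{H!}\sum_\pi\prod_i\big(1+e_{\pi(i)}(x_i)\big)$$

with respect to $\bar f^{\otimes H}$. The linear terms cancel. This density therefore differs from 1 by at most $e^{2H\eta}-1-2H\eta\le(2H\eta)^2$.

Bounding KL divergence by $\chi^2$, each group contributes at most $(2H\eta)^4$ and each ungrouped observation at most $4\eta^2$. Moreover $\mathbb E|N_j-t/(2H)|\le\sqrt t$, so $\mathbb E\sum_j(N_j-N)\le2H^2\sqrt t$. The expected KL divergence from an i.i.d. sample of $\bar f$ is thus at most

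$$t(2H\eta)^4+8H^2\eta^2\sqrt t=O\big(H^6t^{-1/2}+H^3t^{-1/4}\big)=o(1).$$

By Pinsker's and Jensen's inequalities, replacing the plain observations by i.i.d. draws from $\bar f$ changes the joint law of $O$ and the multiset by $o(1)$ in total variation. After this replacement, that law is identical under both rules. So the two original joint laws are within $o(1)$ of each other.

*Step 4: the true values differ.* Let $x^*$ be the midpoint of $v_H$, which is a function of $O$. By Step 1,

$$F_\sigma(x^*)=x^*+\theta G,\qquad G=\sum_{j<H}\sigma_{v_j}b_j .$$

Condition on the earlier coins, probes, bits and visited signs. Under rule A, the $j$th term of $G$ has mean $1/2$. Under rule B it has mean $\frac12\mathbb E\rho_j^2$, where $\rho_j$ is the posterior mean of $\sigma_{v_j}$.

We have $\mathbb E\rho_j^2\le\mathbb E|\rho_j|$. The latter is the total variation distance between the laws of the phase's coins and probes under the two signs. In one round, these laws differ only on probe reports from $v_j$, where their sub-densities are $\frac12|v_j|(1\pm2H\theta h_{v_j})$. Since $\eta\le1/2$, their $\chi^2$-divergence is at most

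$$16H^2\theta^2|v_j|\int h_{v_j}^2=128H^2\theta^2 .$$

A phase has at most $2t/H$ rounds, so its KL divergence is at most $256Ht\theta^2=4/9$. Pinsker's inequality gives $\mathbb E|\rho_j|\le1/2$. Each term therefore has conditional mean at most $1/4$ under rule B. By Azuma's inequality,

$$\mathbb P_A(G\ge7H/16)\to1,\qquad\mathbb P_B(G\le5H/16)\to1 .$$

*Step 5: conclusion.* Let $E=\{\tilde F(x^*)\le x^*+3\theta H/8\}$. Step 3 gives $\mathbb P_A(E)+\mathbb P_B(E^c)\ge1-o(1)$, uniformly over order-blind estimators. Outside events of probability $o(1)$, the error at $x^*$ is at least $\theta H/16$ on $E$ under rule A, and on $E^c$ under rule B.

So under one of the two rules, the error is at least $\theta H/16=\sqrt{H/t}/384$ with probability at least $1/2-o(1)$. This probability is an average over $\sigma$, so some fixed $\sigma$ attains it. Since $H$ has order $\log t$, the theorem follows. ∎

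### A.3 Additional Details of the Algorithm

The objective defining $\hat Q(D)$ equals $\hat P_1(D)+(\hat P_2-\hat P_1)(D\cap A)$. It depends on $A$ only through which of the first $2n$ observations $A$ contains. Frames produce at most $(2n+1)^{4d}$ such patterns, so the maximum is attained and is computable in polynomial time for fixed $d$.

When $d=1$, the frames are exactly the unions of at most two intervals. After sorting, $\hat Q(D)$ is a maximum-sum problem over two disjoint subarrays and takes linear time. The band changes only when $n$ doubles.
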